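# Packing Steiner trees at half the connectivity: the quasi-bipartite case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriesell conjectured that a graph in which a set $T$ of terminals is $2k$-edge-connected contains $k$ edge-disjoint trees, each connecting $T$. For quasi-bipartite graphs, where no two non-terminals are adjacent, Frank, Király and Kriesell proved that connectivity $3k$ suffices. We obtain the conjectured constant for this class. Connectivity $(2+o(1))k$ suffices when $k/\log^2|T|\to\infty$, and connectivity $2k$ suffices when $k\ge |T|^4/6$. Both results hold more generally if no component of $G-T$ contains two nodes of odd degree in $G$. They rest on an exact theorem: for hypergraphs of rank three, the cut relaxation of the minimum-weight connected spanning subhypergraph problem has integrality ratio $2$.

**Key words**: Steiner tree packing, Kriesell's conjecture, hypergraph, even set, fractional matroid matching.

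## 1 Introduction

Let $G$ be a finite graph, possibly with parallel edges, and let $T\subseteq V(G)$ be a set of $n\ge2$ *terminals*. A *$T$-tree* is a tree of $G$ containing all terminals. We write $\nu(G,T)$ for the maximum number of edge-disjoint $T$-trees. For a real $\lambda>0$, the set $T$ is *$\lambda$-edge-connected* if every cut separating two terminals has at least $\lambda$ edges.

Rizzi [16] characterized the size of a minimum $T$-cut through the local edge-connectivities between terminals. He deduced that some orientation keeps half of that size, rounded down, in both directions across every $T$-cut. We ask whether half of the connectivity between the terminals can also be realized by disjoint subgraphs. A $T$-tree meets every $T'$-cut for every even set $T'\subseteq T$, so the following conjecture is a strong form of this question.

**Conjecture (Kriesell [11])** *If $T$ is $2k$-edge-connected then $\nu(G,T)\ge k$.*

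For $T=V(G)$ this follows from the theorem of Tutte [17] and Nash-Williams [15]. Kriesell [11] proved it when all non-terminals have even degree. In general graphs, connectivity $24k$, $6.5k$ and $5k+4$ was shown to suffice by Lau [12], by West and Wu [19], and by DeVos, McDonald and Pivotto [3], respectively.

The basic case with odd degrees is that of *quasi-bipartite* graphs, in which no two non-terminals are adjacent. Here Frank, Király and Kriesell [4] proved that $3k$ suffices. Their trees use each non-terminal only to join two terminals, and with trees of that kind the factor $3$ cannot be improved.

Call $(G,T)$ *scattered* if no component of $G-T$ contains two nodes whose degree in $G$ is odd. This class contains the quasi-bipartite graphs and the graphs of Kriesell's theorem. Our main result is the following.

**Theorem 1.1** *Let $(G,T)$ be scattered, with $n=|T|\ge2$, and let $T$ be $\lambda$-edge-connected. Then we have:*

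*i)* $\displaystyle \nu(G,T)\ \ge\ \frac{\lambda}{2}-250\,\lambda^{3/4}\sqrt{\ln n}$.

*ii)* $\displaystyle \nu(G,T)\ \ge\ \frac{n}{n-1}\cdot\frac{\lambda}{2}-\frac{n^3}{6}$.

By *i)*, for scattered pairs and $0<\varepsilon\le1$, connectivity $(2+\varepsilon)k$ gives $k$ trees once $k\ge C\varepsilon^{-4}\ln^2n$, where $C$ is an absolute constant. By *ii)*, Kriesell's conjecture holds exactly for scattered pairs with $k\ge n^4/6$. The leading terms are best possible, as a cycle on $T$ with every edge repeated $\lambda/2$ times shows.

It is known that $T$-trees can be packed fractionally, with value $\lambda/2$, under unit *edge* capacities (see [8]). This does not lead to Theorem 1.1. A non-terminal of degree $3$ can serve only one of several edge-disjoint trees, whereas such a fractional packing may route a total weight of $3/2$ through it. The capacity has to be placed on the node, that is, on a hyperedge of size $3$.

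A *3-graph* $H=(T,E)$ is a hypergraph whose hyperedges have size $2$ or $3$, with repetitions allowed. For $\emptyset\ne S\subsetneq T$, the *cut* $\delta_H(S)$ is the set of hyperedges meeting both $S$ and $T\setminus S$, and $d_H(S)$ is its size. The 3-graph is *$\lambda$-edge-connected* if all cuts have size at least $\lambda$. A set $F\subseteq E$ is *connected* if it meets every cut.

**Theorem 1.2** *Let $H=(T,E)$ be a 3-graph on $n\ge2$ nodes, and let $x\in\mathbb R_+^E$ satisfy $x(\delta_H(S))\ge1$ for every cut. Then there is a random connected set $F$ such that*
$$\Pr[e\in F]\le\Big(2-\frac2n\Big)x_e\qquad\forall\, e\in E.$$

The factor is attained by a cycle with $x\equiv\frac12$. Thus hyperedges of size $3$ do not increase the integrality ratio of the cut relaxation beyond its value for graphs.

In Section 2, we reduce scattered pairs to 3-graphs and express connectivity in the space of even subsets of $T$. In Section 3, we prove a theorem on spanning a vector space by planes, which is the core of the paper. In Section 4, we derive Theorem 1.2 and part *ii)* of Theorem 1.1. In Section 5, we prove part *i)*. Section 6 records what remains open.

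## 2 Splitting off and even sets

*Splitting off* two edges $su,sv$ means replacing them by an edge $uv$.

**Theorem 2.1 (Mader [14])** *Let $s$ be a node of a 2-edge-connected graph, of degree $2$ or at least $4$. Then two edges at $s$ can be split off without changing the local edge-connectivity between any two nodes other than $s$.*

Denote by $\nu(H)$ the maximum number of disjoint connected sets of a 3-graph $H$. The next reduction is standard; compare [4] and [11].

**Lemma 2.2** *Let $(G,T)$ be scattered and let $T$ be $\lambda$-edge-connected, with $\lambda>1$. Then there is a $\lambda$-edge-connected 3-graph $H$ on $T$ with $\nu(G,T)\ge\nu(H)$.*

*Proof:* We apply the following operations as long as possible. Each one decreases $|V(G)|+|E(G)|$, keeps $T$ $\lambda$-edge-connected, and does not increase $\nu$.

First, delete loops and components without terminals.

Second, if there is a cut-edge, one of its sides $X$ contains no terminal. Delete $X$, and let $v$ be the end of the cut-edge outside $X$. The set $X$ is connected and contains a node of odd degree. If $v\notin T$, this was the only node of odd degree in the component of $G-T$ containing $v$, and after the deletion $v$ is the only one. So the pair stays scattered.

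Third, if $G$ is 2-edge-connected and a non-terminal has degree other than $3$, apply Theorem 2.1 to it. No degree changes parity and no two components of $G-T$ merge.

At the end all non-terminals have degree $3$, so they are pairwise non-adjacent. The hyperedges of $H$ are the edges between terminals and the neighbourhoods of those non-terminals that have at least two neighbours. Disjoint connected sets of $H$ give edge-disjoint $T$-trees.

Given $\emptyset\ne S\subsetneq T$, put each non-terminal on the side that receives at least two of its three edges. The resulting cut of $G$ has exactly $d_H(S)$ edges. Hence $d_H(S)\ge\lambda$. □

Let $U$ be a finite-dimensional vector space over $GF(2)$. A *plane system* in $U$ is a finite family $(P_e: e\in E)$ of subspaces of dimension at most $2$. A set $F\subseteq E$ is *spanning* if $\sum_{e\in F}P_e=U$. For a subspace $W$ define
$$c(W)=\dim U-\dim W,\qquad r_e(W)=\dim P_e-\dim(P_e\cap W).$$
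Thus $r_e(W)$ is the dimension of the image of $P_e$ in $U/W$.

**Observation 2.3** *For all subspaces $W,W'$ and all $e\in E$,*
$$r_e(W\cap W')+r_e(W+W')\le r_e(W)+r_e(W').\tag{1}$$
*The function $c$ satisfies the same relation with equality.*

*Proof:* Use the dimension formula and the inclusion $(P_e\cap W)+(P_e\cap W')\subseteq P_e\cap(W+W')$. □

We will count the second dimension of a plane at half value. To this end put
$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(2)=\tfrac32 .$$

The plane system of a 3-graph $H=(T,E)$ is defined as follows. The space $U$ consists of the even subsets of $T$, with symmetric difference as addition, so $\dim U=n-1$. The subspace $P_e$ consists of the even subsets of $e$.

**Lemma 2.4** *In the plane system of a 3-graph we have:*

*i) A set $F$ is spanning if and only if it is connected.*

*ii) If $x\ge0$ and $x(\delta_H(S))\ge1$ for every cut, then $z=(2-\frac2n)x$ satisfies*
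$$\sum_{e\in E}z_e\,\psi(r_e(W))\ \ge\ c(W)\qquad\text{for every subspace }W.\tag{2}$$

*Proof:* If $F$ is connected, every pair of terminals is a sum of pairs contained in members of $F$. If $F$ misses $\delta_H(S)$, every vector in its span meets $S$ in an even number of nodes, so $F$ is not spanning. This gives *i)*.

For *ii)*, assume $W\ne U$. Call $u,v\in T$ equivalent if $\{u\}\triangle\{v\}\in W$, and let $S_1,\dots,S_p$ be the classes. The even subsets of the classes span a subspace of $W$ of dimension $n-p$. Hence $p\ge c(W)+1\ge2$.

Suppose $e$ meets $j$ classes. Every non-zero vector of $P_e$ is a pair, so $r_e(W)=j-1$. Therefore $2\psi(r_e(W))$ equals $j$ if $j\ge2$ and $0$ if $j=1$. This is the number of cuts $\delta_H(S_i)$ containing $e$. Since $c(W)\le n-1$, we obtain
$$2\sum_e x_e\psi(r_e(W))=\sum_{i=1}^p x(\delta_H(S_i))\ \ge\ c(W)+1\ \ge\ \frac n{n-1}\,c(W).\qquad\square$$

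## 3 Spanning by planes: prices and rounding

**Theorem 3.1** *Let $(P_e:e\in E)$ be a plane system and let $z\in\mathbb R_+^E$ satisfy (2). Then there is a random spanning set $F$ with $\Pr[e\in F]\le z_e$ for all $e\in E$.*

The value $\psi(2)=\frac32$ cannot be increased. Indeed, two of the three coordinate planes of $GF(2)^3$ are needed to span it.

For $y\in\mathbb R_+^E$ define the *surplus*
$$\sigma_y(W)=\sum_e y_er_e(W)-c(W).$$
Call $y$ a *fractional cover* if $\sigma_y(W)\ge0$ for all $W$, and call $W$ *tight* for $y$ if $\sigma_y(W)=0$.

A *weighted chain* $\mu$ assigns a number $\mu_W\ge0$ to each subspace so that the subspaces with $\mu_W>0$ form a chain. It is *tight* for $y$ if all these subspaces are. Its *value*, and the *price* it gives to $e$, are
$$val(\mu)=\sum_W\mu_W\,c(W),\qquad \pi_e(\mu)=\sum_W\mu_W\,\psi(r_e(W)).$$

The theorem follows from two lemmas.

**Lemma 3.2** *Suppose $E$ is spanning, and let $w_e>0$ for all $e\in E$. Then there are a fractional cover $y$ and a weighted chain $\mu$, tight for $y$, such that $\pi_e(\mu)\le w_e$ for all $e$, with equality whenever $y_e>0$.*

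**Lemma 3.3** *Let $y$ be a fractional cover and let $\mu$ be a weighted chain tight for $y$. Then the support of $y$ contains a spanning set $F$ with $\sum_{e\in F}\pi_e(\mu)\le val(\mu)$.*

*Proof of Theorem 3.1:* Applying (2) to $W=\sum_eP_e$ shows that $E$ is spanning. Given $w>0$, take $y$ and $\mu$ from Lemma 3.2, and $F$ from Lemma 3.3. By (2),
$$w(F)=\sum_{e\in F}\pi_e(\mu)\ \le\ val(\mu)\ \le\ \sum_e z_e\pi_e(\mu)\ \le\ \sum_e z_ew_e .$$
By continuity, a spanning set of weight at most $\sum_e z_ew_e$ exists for every $w\ge0$. By the separation theorem, $z$ dominates a convex combination of incidence vectors of spanning sets. □

Fractional covers are the covering counterpart of the fractional matroid matchings of Vande Vate [18]. The analysis of extreme points in Lemma 3.3 follows the known half-integrality arguments for these, see [18] and Gijswijt and Pap [7].

If $\psi(2)$ were $2$, Lemma 3.2 would be linear programming duality and Lemma 3.3 would be false. The discount pays for the odd cycles that appear in the rounding. With the discount, duality no longer applies, and we obtain the prices from a fixed point instead. This is similar in spirit to the use of Scarf's lemma for fractional stable matchings [1]. The chain that we use is a principal sequence in the sense of submodular function theory (see [6]).

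### Prices

*Proof of Lemma 3.2:* We may assume $U\ne0$. For $y\in[0,1]^E$ and $0<t<1$ let
$$g_{y,t}(W)=\sum_e y_er_e(W)-t\,c(W).$$
We need three properties of these functions.

(a) *If $t<t'$, $W$ minimizes $g_{y,t}$ and $W'$ minimizes $g_{y,t'}$, then $W'\subseteq W$.*

Let $d=\dim W'-\dim(W\cap W')$. By (1),
$$g_{y,t}(W+W')+g_{y,t'}(W\cap W')\ \le\ g_{y,t}(W)+g_{y,t'}(W')-(t'-t)d .$$
Minimality forces $d=0$.

(b) *For fixed $y$, the minimizer of $g_{y,t}$ is unique for all but finitely many $t$.*

By (1), the sum and the intersection of two distinct minimizers are minimizers, and they have different dimensions. Two subspaces of different dimensions have equal values for at most one $t$. There are finitely many subspaces.

(c) *If $y_e=1$ then every minimizer of $g_{y,t}$ contains $P_e$.*

This holds because $g_{y,t}(W+P_e)\le g_{y,t}(W)-(1-t)r_e(W)$.

For $W\ne U$, let $m_W(y)$ be the measure of the set of those $t\in(0,1)$ for which $W$ minimizes $g_{y,t}$. Put $m_U(y)=0$. By (a), $m(y)$ is a weighted chain. For fixed $t$, a unique minimizer remains the unique minimizer under small changes of $y$. By (b) and dominated convergence, $m(y)$ is therefore continuous in $y$.

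Fix a positive integer $N$. Consider the map of $[0,1]^E$ into itself that replaces each $y_e$ by the point of $[0,1]$ nearest to
$$y_e+\pi_e(N\,m(y))-w_e .$$
By Brouwer's theorem it has a fixed point $y^N$. Put $\mu^N=N\,m(y^N)$.

If $y^N_e=1$, then (c) gives $\pi_e(\mu^N)=0<w_e$, and $y^N$ is not fixed. So $y_e^N<1$ for all $e$, and the fixed point condition says that
$$\pi_e(\mu^N)\le w_e,\quad\text{with equality if }y^N_e>0.\tag{3}$$

Since $E$ is spanning, every $W\ne U$ has $r_e(W)\ge1$ for some $e$. Hence $\mu^N_W\le\max_ew_e$ by (3). A chain has at most $\dim U$ proper subspaces. Thus $\sum_Wm_W(y^N)\le B/N$, where $B=\dim U\cdot\max_ew_e$.

If $U$ is not a minimizer at $t$, then by (a) all minimizers at larger parameters are proper subspaces, so $1-t\le B/N$. Consequently, for $N>B$, the space $U$ is a minimizer for every $t<1-B/N$. As $g_{y,t}(U)=0$, this gives
$$\sum_ey^N_er_e(W)\ \ge\ \Big(1-\frac BN\Big)c(W)\qquad\text{for all }W.\tag{4}$$
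On the other hand, if $\mu_W^N>0$ then $g_{y^N,t}(W)\le0$ for some $t<1$. Hence
$$\sum_ey^N_er_e(W)\ \le\ c(W)\qquad\text{whenever }\mu^N_W>0.\tag{5}$$

The sequence $(y^N,\mu^N)$ is bounded. Let $(y,\mu)$ be the limit of a convergent subsequence. A coordinate that is positive in the limit is eventually positive along this subsequence. So $\mu$ is a weighted chain, $y$ is a fractional cover by (4), and $\mu$ is tight by (5). The prices are as required by (3). □

### Rounding

*Proof of Lemma 3.3:* We use induction on the size of the support $E_0$ of $y$. If $E_0=\emptyset$, then $\sigma_y(0)\ge0$ gives $U=0$, and $F=\emptyset$ will do.

The fractional covers that vanish outside $E_0$ and for which $\mu$ is tight form a non-empty face of the polyhedron of fractional covers. We replace $y$ by a vertex of this face, and $E_0$ by its support.

*Case 1: $y_e\ge1$ for some $e$.* The images of the $P_f$, $f\ne e$, form a plane system in $U/P_e$. The subspaces of $U/P_e$ correspond to the subspaces of $U$ containing $P_e$, with the same values of $c$ and $r_f$. So the restriction of $y$ is a fractional cover of the new system.

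If $\mu_W>0$, then $W$ is tight, and
$$0\le\sigma_y(W+P_e)=-(y_e-1)\,r_e(W)-\sum_{f\ne e}y_f\big(r_f(W)-r_f(W+P_e)\big).$$
No term on the right is positive. Hence $W+P_e$ is tight, and $r_f(W+P_e)=r_f(W)$ for all $f\in E_0\setminus\{e\}$.

Move the weight of each $W$ to $W+P_e$. This gives a tight weighted chain in the quotient, with the same prices on $E_0\setminus\{e\}$. Its value is smaller than $val(\mu)$ by
$$\sum_W\mu_Wr_e(W)\ \ge\ \pi_e(\mu).$$
Apply induction, and add $e$ to the set obtained.

*Case 2: $0<y_e<1$ for all $e\in E_0$.* Write $r(W)$ for the vector $(r_e(W):e\in E_0)$. If $W$ and $W'$ are tight, then (1) shows that $W\cap W'$ and $W+W'$ are tight and that
$$r(W)+r(W')=r(W\cap W')+r(W+W').\tag{6}$$
Extend the support of $\mu$ to a maximal chain of tight subspaces $W_0\subsetneq W_1\subsetneq\dots\subsetneq W_h=U$. By maximality, every tight subspace contains $W_0$.

We claim that, for every tight $W$, the vector $r(W)$ is a real linear combination of $r(W_0),\dots,r(W_h)$. Use induction on the least $i$ with $W\subseteq W_i$. If $i=0$ then $W=W_0$. Otherwise maximality gives $W+W_{i-1}=W_i$, and the claim follows from (6) with $W'=W_{i-1}$.

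Since $y$ is a vertex, the vectors $r(W)$ with $W$ tight have rank $|E_0|$. As $r(W_h)=0$, it follows that $|E_0|\le h$.

Call $1,\dots,h$ the *levels*. Put $d_i=\dim W_i-\dim W_{i-1}$ and
$$a_e(i)=\dim(P_e\cap W_i)-\dim(P_e\cap W_{i-1})\ \in\{0,\dots,d_i\}.$$
Tightness of $W_{i-1}$ and $W_i$ gives $\sum_{e\in E_0}y_ea_e(i)=d_i$. All $y_e$ are smaller than $1$, so $\sum_{e\in E_0}a_e(i)\ge d_i+1$. Therefore
$$2h\ \le\ \sum_{i=1}^h(d_i+1)\ \le\ \sum_{e\in E_0}\sum_{i=1}^ha_e(i)\ =\ \sum_{e\in E_0}r_e(W_0)\ \le\ 2|E_0|\ \le\ 2h .$$

Equality holds throughout. So $d_i=1$ for all $i$, and $r_e(W_0)=2=r_e(0)$ for all $e\in E_0$. The latter gives $\sigma_y(0)=-\dim W_0$, whence $W_0=0$. Moreover, each $e\in E_0$ has $a_e(i)=1$ at exactly two levels, and each level has $a_e(i)=1$ for exactly two members of $E_0$.

Regard each $e\in E_0$ as an edge joining its two levels. We obtain a disjoint union $\Gamma$ of cycles, each of length at least $2$.

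Every edge cover $F$ of $\Gamma$ is spanning. Indeed, an edge at level $i$ supplies a vector of $W_i\setminus W_{i-1}$, so the span of $F$ contains $W_1,W_2,\dots,W_h$ in turn.

It remains to find a cheap edge cover. Put $\beta_i=\mu_{W_0}+\dots+\mu_{W_{i-1}}$. Then $val(\mu)=\sum_i\beta_i$, and an edge $e$ joining levels $i<j$ has price
$$\pi_e(\mu)=\tfrac32\beta_i+(\beta_j-\beta_i)=\beta_j+\tfrac12\beta_i .$$
In each even cycle take a perfect matching. In each odd cycle take the two edges at its lowest level, together with a perfect matching of the path formed by the levels still uncovered. A level $i$ covered once contributes at most $\beta_i$ to the total price. A level $i$ covered twice is the lower end of both edges, so it contributes exactly $\beta_i$. The total price is at most $val(\mu)$. □

## 4 Fractional packings of connected sets

*Proof of Theorem 1.2:* Apply Theorem 3.1 to the plane system of $H$, using Lemma 2.4. □

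Taking $x\equiv1/\lambda$ we obtain the following.

**Corollary 4.1** *A $\lambda$-edge-connected 3-graph on $n\ge2$ nodes has a random connected set that contains each hyperedge with probability at most $\frac{2(n-1)}{n\lambda}$.*

**Corollary 4.2** *If $H$ is a $\lambda$-edge-connected 3-graph on $n\ge2$ nodes, then $\nu(H)\ge\frac{n\lambda}{2(n-1)}-\frac{n^3}6$.*

*Proof:* Replace each class of parallel hyperedges by one hyperedge, whose capacity is the size of the class. At most $\binom n2+\binom n3\le n^3/6$ hyperedges remain. By Corollary 4.1, the linear program for packing connected sets within these capacities has value at least $\frac{n\lambda}{2(n-1)}$. A basic optimal solution has at most $n^3/6$ non-zero entries. Round them down. □

Both bounds of Theorem 1.1 are negative when $\lambda\le1$. So part *ii)* follows from Corollary 4.2 and Lemma 2.2.

## 5 From fractional to integral packings

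We remove random connected sets one at a time, so that each removal costs little more than $2$ units of connectivity. Corollary 4.1 gives this in expectation for any single cut. To control all cuts at once, we first bound the effect of one removal.

Replacing each triple by a triangle with edges of weight $\frac12$ does not change the size of any cut. So the cut-counting theorem of Karger and Stein [10] applies: for every integer $j\ge1$, a $\lambda$-edge-connected 3-graph on $n\ge 2$ nodes has at most $n^{2j}$ cuts of size at most $j\lambda$. Here a cut is counted once for each bipartition. In particular,
$$\sum_S n^{-8d_H(S)/\lambda}\ \le\ \sum_{j\ge1}n^{2(j+1)-8j}\ <\ \frac1{10},\tag{7}$$
where the first sum runs over all cuts. The next lemma uses Karger's sampling method [9].

**Lemma 5.1** *Let $H$ be a $\lambda$-edge-connected 3-graph on $n\ge2$ nodes. Let $0<\varepsilon\le\frac1{20}$ and $L\ge\ln(n/\varepsilon)$, and suppose that $K=24L/\varepsilon^2$ is at most $\lambda$. Then there is a random connected set $F$ such that:*

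*i) $\Pr[e\in F]\le2(1+3\varepsilon)/\lambda$ for every hyperedge $e$.*

*ii) $|F\cap\delta_H(S)|\le2K\,d_H(S)/\lambda$ for every cut, with probability $1$.*

*Proof:* Form $H'$ by keeping each hyperedge independently with probability $p=K/\lambda$. By Chernoff's inequality, $d_{H'}(S)$ differs from $p\,d_H(S)$ by more than $\varepsilon p\,d_H(S)$ with probability at most
$$2\exp\big(-\varepsilon^2p\,d_H(S)/3\big)=2\exp\big(-8L\,d_H(S)/\lambda\big)\le2\varepsilon\, n^{-8d_H(S)/\lambda}.$$
By (7), with probability at least $1-\varepsilon$ this happens for no cut. Condition on that event. Then $H'$ is $(1-\varepsilon)K$-edge-connected, and we draw $F$ from $H'$ by Corollary 4.1.

Part *ii)* holds because $F$ is contained in $H'$. For *i)*,
$$\Pr[e\in F]\le\frac p{1-\varepsilon}\cdot\frac2{(1-\varepsilon)K}\le\frac{2(1+3\varepsilon)}\lambda .\qquad\square$$

We also need Freedman's inequality [5]. Suppose a martingale starts at $0$, its increments have absolute value at most $R$, and the sum of their conditional variances is at most $v$. Then it ever reaches a given $\varepsilon>0$ with probability at most $\exp\big(-\varepsilon^2/(2v+2R\varepsilon)\big)$.

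**Lemma 5.2** *Let $H$ be a $\lambda$-edge-connected 3-graph on $n\ge2$ nodes. Let $L\ge\max\{1,\ln(n\lambda)\}$, and suppose that $\varepsilon=11L^{1/2}\lambda^{-1/4}$ is at most $\frac1{20}$. Then $H$ has $\lfloor\lambda/4\rfloor$ disjoint connected sets whose removal leaves a $\frac12(1-5\varepsilon)\lambda$-edge-connected 3-graph.*

*Proof:* The hypothesis gives $\lambda\ge220^4$ and $\varepsilon\ge1/\lambda$, so $L\ge\ln(n/\varepsilon)$. Put
$$K=\frac{24L}{\varepsilon^2}\le\frac{\sqrt\lambda}5,\qquad m=\Big\lfloor\frac\lambda4\Big\rfloor,\qquad \alpha=2(1+3\varepsilon),\qquad\lambda_t=(1-\varepsilon)\lambda-\alpha t .$$
Then $\alpha\le2.3$, and $\lambda_t\ge\frac12(1-5\varepsilon)\lambda\ge\lambda/3$ for $0\le t\le m$.

Let $H_0=H$. If $t<m$ and $H_t$ is $\lambda_t$-edge-connected, draw $F_t$ by Lemma 5.1 applied to $H_t$ and $\lambda_t$, and let $H_{t+1}=H_t-F_t$. The process *fails*, and stops, at a time $t\le m$ when $H_t$ is not $\lambda_t$-edge-connected. It suffices to show that it fails with probability less than $1$.

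Fix a cut $S$, and put
$$u_t=\frac{d_{H_t}(S)}{\lambda_t},\qquad Y_t=\frac{|F_t\cap\delta_{H_t}(S)|}{\lambda_{t+1}} .$$
Then
$$u_{t+1}=u_t-Y_t+\frac{\alpha u_t}{\lambda_{t+1}}.$$
Write $\mathbb E_t$ for expectation given the process up to time $t$. Lemma 5.1 gives $\mathbb E_tY_t\le\alpha u_t/\lambda_{t+1}$ and $0\le Y_t\le6Ku_t/\lambda$. Hence
$$u_t-u_{t+1}\le Y_t-\mathbb E_tY_t,\qquad u_{t+1}\ge\Big(1-\frac{6K}\lambda\Big)u_t\ge\frac34u_t .\tag{8}$$
If $u_t\le2$, then $Y_t\le12K/\lambda$ and $\mathbb E_tY_t\le15/\lambda$. In that case the conditional variance of $Y_t$ is at most $180K/\lambda^2$.

Call a pair $(s,S)$ *watched* if $s<m$, the process has not failed by time $s$, and $u_s\le2$. Given the process up to time $s$, at most $n^4$ pairs $(s,S)$ are watched, by cut counting in $H_s$.

For a watched pair, consider the martingale that starts at time $s$ and has increments $Y_t-\mathbb E_tY_t$. Stop it as soon as $u_t>2$ or the process ends. Freedman's inequality applies with $R=12K/\lambda$ and $v=45K/\lambda$. So the martingale reaches $\varepsilon$ with conditional probability at most
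$$\exp\Big(-\frac{\varepsilon^2\lambda}{100K}\Big)\le e^{-6L}.$$
Since $mn^4e^{-6L}<1$, with positive probability none of these martingales reaches $\varepsilon$.

Now suppose the process fails at time $\tau$, because $u_\tau<1$ for a cut $S$. Let $s$ be the least index such that $u_t\le2$ for all $s\le t\le\tau$. If $s=0$, then $u_s\ge1/(1-\varepsilon)$. Otherwise $u_{s-1}>2$, and $u_s\ge\frac32$ by (8). In both cases $u_s\ge1+\varepsilon$. So $s<\tau$ and $(s,S)$ is watched. By (8), its martingale is at least $u_s-u_\tau>\varepsilon$ at time $\tau$. Failure therefore has probability less than $1$. □

**Theorem 5.3** *If $H$ is a $\lambda$-edge-connected 3-graph on $n\ge2$ nodes, then*
$$\nu(H)\ge\frac\lambda2-250\,\lambda^{3/4}\sqrt{\ln n}.$$

*Proof:* If $\lambda>n^4$, then $n^3<\lambda^{3/4}$ and Corollary 4.2 suffices. For $\lambda\le n^4$ put $L=5\ln n$, so that $L\ge\max\{1,\ln(n\lambda)\}$. Since $110\sqrt5<250$, it is enough to prove
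$$\nu(H)\ge\frac\lambda2-110\,\lambda^{3/4}\sqrt L .\tag{9}$$

We use induction on $\lceil\lambda\rceil$. Put $\varepsilon=11L^{1/2}\lambda^{-1/4}$. If $\varepsilon>\frac1{20}$, the right side of (9) is negative. Otherwise apply Lemma 5.2, and then apply (9) to the remaining 3-graph with $\frac12(1-5\varepsilon)\lambda$ in place of $\lambda$. This yields
$$\nu(H)\ \ge\ \frac\lambda4-1+\frac{(1-5\varepsilon)\lambda}4-110\Big(\frac\lambda2\Big)^{3/4}\sqrt L\ \ge\ \frac\lambda2-(1+14+66)\,\lambda^{3/4}\sqrt L ,$$
and (9) follows. □

Part *i)* of Theorem 1.1 follows from Theorem 5.3 and Lemma 2.2.

**Remark 5.4** *Let $(G,T)$ and $\lambda$ be as in Theorem 1.1, and let $k$ be at most one of the two bounds given there. Then for any even sets $T_1,\dots,T_k\subseteq T$ there are pairwise edge-disjoint $T_i$-joins, $i=1,\dots,k$.* Indeed, a $T$-tree contains a $T_i$-join, that is, an edge set whose nodes of odd degree are exactly those of $T_i$.

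## 6 What remains of Kriesell's conjecture

The conjecture is not proved here in full. Two restrictions remain.

The first is the error term. Theorem 1.2 is exact, but part *i)* of Theorem 1.1 is informative only when $\lambda$ is large compared with $\log^2n$. We do not obtain an error $o(\lambda)$ uniformly in $n$.

The second is the assumption that $(G,T)$ is scattered. Without it, splitting off can leave trees of non-terminals of degree $3$ that reach four or more terminals. Such a tree gives a subspace of dimension at least $3$. The count in Case 2 of Lemma 3.3 then no longer produces cycles, and a different rounding argument is needed.
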